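\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\W}{\bm W}
\newcommand{\Yb}{\bar Y}
\newcommand{\sgmin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral gaps govern the convergence of gradient flow training for linear Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for gradient flow training of a linear Graph Neural Network (GNN) with $H$ layers are proportional to $\sigma^2$, where $\sigma$ is the smallest non-zero singular value of the aggregated features. This number is often exponentially small in $H$. We prove that, for almost all labels, the loss decays at a rate of order $\sigma^{2/(H+1)}$, after a delay that is controlled by the largest ratio of two consecutive singular values. The theorem contains that of Patel, Savostianov and Schaub, and it also covers initial weights of arbitrarily small scale. For orthogonal initializations we prove a lower bound in terms of the same ratio. Together, the two bounds give the exact exponential growth of the training time with the depth, in terms of the eigenvalues of the graph shift operator. We also show that full rank of the initial weights alone does not guarantee convergence.
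\end{abstract}

\section{Introduction}

A graph neural network alternates between mixing node features along the edges of a graph and applying trainable weights. Its training loss is non-convex even when the activation is the identity. Linear GNNs are therefore a natural model in which to study how the graph, the depth and the initialization affect training.

Patel, Savostianov and Schaub \cite[Theorem 3.1]{PSS} analyze gradient flow for a linear GNN with $H$ layers and non-increasing widths. They start from $W_1(0)=0$ and full rank matrices $W_2(0),\dots,W_{H+1}(0)$, one of which must be sufficiently large. For the excess $L$ of the mean square loss over its global minimum, they prove
\begin{equation}\label{eq:PSS}
L(\W(T))\le e^{-\beta\sigma^2T/m}L(\W(0)),\qquad \beta=4^{1-H}\prod_{\ell=2}^{H+1}\sgmin^2(W_\ell(0)).
\end{equation}
Here $m$ is the number of known label entries, and $\sigma$ is the smallest non-zero singular value of the aggregated features on the labeled nodes.

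For a normalized shift operator, $\sigma$ typically decays exponentially in $H$. The proof of \eqref{eq:PSS} then needs exponentially large initial weights. For weights of fixed size, a rate proportional to $\sigma^2$ is exponentially slow. Is training really this slow? If it is not, which property of the graph determines the training time? This article answers both questions.

\paragraph{Background and related works.}
Xu et al.\ \cite{XZJK} proved exponential convergence for linear GNNs under a singular margin condition. The bound \eqref{eq:PSS} replaces that condition by large initial weights, using a criterion of Chatterjee \cite{Cha}. For deep linear networks, the strongest general rates that we know come from the conservation of layer imbalances \cite{ACH,DHL}. Min, Vidal and Mallada \cite{MVM} bound the rate by the gradient dominance constant of the loss, which is of order $\sigma^2/m$ here, times a function of the imbalances and of a margin. The margin vanishes when $W_1(0)=0$. Al Mamun, Prapti and Ameen \cite{APA} show that, for imbalances with one sign change, the imbalance bound is optimal in the worst case over targets; their worst case is approached by targets close to the initial predictor. Zhang and Peyr\'e \cite{ZP} obtain rates of the same product form for two layers. In our setting, at a fixed initialization, all these rates are proportional to $\sigma^2$.

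The idea that growing weights speed up training is due to earlier work \cite{SMG,ACH}. The power $2/(H+1)$ can already be seen for decoupled modes \cite{SMG}, and for whitened data under a margin condition \cite{ACGH}. Bordelon and Pehlevan \cite{BP} find accelerated training for power law data by mean field methods. Watanabe, Karakida and Teramae \cite{WKT} show that depth improves the scaling of the training time on difficult tasks, in linear networks with scalar output. We treat arbitrary spectra and vector labels, where the modes do not decouple and the flow can pass near saddles of intermediate rank. To our knowledge, the description of the training time by consecutive singular values is new.

\paragraph{Contributions.}
\begin{itemize}
\item Theorem \ref{thm:main} weakens the hypothesis of \eqref{eq:PSS}. Under the original hypothesis, it improves the rate by a factor of at least $2\cdot4^{H-1}$. This part refines the arguments of \cite{Cha,MVM}.
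\item The main part of Theorem \ref{thm:main} replaces $\sigma^2$ by $\sigma^{2/(H+1)}$ for almost all labels. This rate holds after a delay controlled by the largest ratio $\Gamma$ of consecutive singular values. The power $2/(H+1)$ is optimal.
\item For orthogonal initializations, a delay proportional to $\Gamma$ is unavoidable (Theorem \ref{thm:lower}). Under non-degeneracy assumptions, the training time of a deep GNN is therefore $\gamma^H$ up to polynomial factors, where $\gamma$ is an explicit ratio of consecutive eigenvalues of the shift operator (Theorem \ref{thm:depth}).
\item The largeness assumption of \cite{PSS} cannot be deleted without a replacement (Theorem \ref{thm:counter}).
\end{itemize}

\paragraph{Outline.}
Section \ref{sec:prelim} introduces the model and the auxiliary results. Section \ref{sec:flow} contains the main theorem, and Section \ref{sec:sharp} examines its sharpness. Section \ref{sec:depth} applies both to deep GNNs.

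\section{Preliminaries and problem setup}\label{sec:prelim}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $i$-th largest eigenvalue of a symmetric matrix $D$ is $\lambda_i(D)$. We put $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

\subsection{Linear Graph Neural Networks}

Consider a graph on $n$ nodes with shift operator $S\in\RR^{n\times n}$ and features $X\in\RR^{d_x\times n}$. Labels $Y\in\RR^{d_y\times\bar n}$ are given on a set $\ii$ of $\bar n$ nodes, and $m=\bar nd_y$.

\begin{defin}
The linear GNN with $H\ge1$ layers has weights $\W=(W_1,\dots,W_{H+1})$, where $W_\ell\in\RR^{d_\ell\times d_{\ell-1}}$, $d_0=d_x$ and $d_{H+1}=d_y$. Its output is $W_{H+1}\cdots W_1XS^H$. With $Z=(XS^H)_{*\ii}$ the matrix of labeled columns, its loss and gradient flow are
\[
\LL(\W)=\frac1m\|W_{H+1}\cdots W_1Z-Y\|_F^2,\qquad \frac{d\W}{dt}=-\nabla\LL(\W).
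\]
We put $L=\LL-\inf\LL$. The \emph{training time} is $T_\varepsilon=\inf\{T\ge0:L(\W(T))\le\varepsilon L(\W(0))\}$.
\end{defin}

\paragraph{Assumption.} As in \cite{PSS}, we take $d_1\ge\dots\ge d_{H+1}$, $W_1(0)=0$, and $s_\ell:=\sgmin(W_\ell(0))>0$ for $2\le\ell\le H+1$.

\medskip
Let $Z=U\Sigma V^\top$ be a thin singular value decomposition, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $\sigma_1\ge\dots\ge\sigma_k=\sigma>0$. Put
\[
\Yb=YV=(\bar y_1,\dots,\bar y_k)\in\RR^{d_y\times k},\qquad y=\|\Yb\|_F .
\]
We assume $y>0$, since otherwise $\W(0)$ is already optimal.

The gradient with respect to $W_1$ ends with the factor $Z^\top$, so $W_1=W_1UU^\top$ at all times. We may thus replace $W_1$ by $W_1U\in\RR^{d_1\times k}$, and we do so in all proofs. Write
\[
B=W_{H+1}\cdots W_2,\quad W=BW_1,\quad F=W\Sigma,\quad R=F-\Yb,\quad G=R\Sigma,\quad \EE(W)=\tfrac12\|R\|_F^2,
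\]
and let $f_j,r_j$ be the columns of $F,R$. Since all hidden widths are at least $d_y$, the product $W$ can be any $d_y\times k$ matrix. Hence $L=\|R\|_F^2/m$. In the time variable $u=2t/m$, the flow reads
\begin{equation}\label{eq:flow}
W_\ell'=-(W_{H+1}\cdots W_{\ell+1})^\top G\,(W_{\ell-1}\cdots W_1)^\top .
\end{equation}
Its speed $g=(\sum_\ell\|W_\ell'\|_F^2)^{1/2}$ satisfies $\EE'=-g^2$. In particular,
\begin{equation}\label{eq:apriori}
\|R\|_F\le y,\qquad \|F\|_F\le2y,\qquad \|W\|_F\le 2y/\sigma .
\end{equation}
Differentiation using \eqref{eq:flow} shows that the imbalances
\[
D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top,\qquad 1\le \ell\le H,
\]
are constant in time \cite{ACH,DHL}. The initialization enters our bounds through
\[
\Pi=\prod_{\ell=2}^{H+1}s_\ell,\qquad \kappa^2=\sum_{\ell=2}^{H+1}s_\ell^{-2},\qquad b=\sum_{\ell=1}^H\|D_\ell\|,\qquad \mu_\ell=\sum_{j=1}^{\ell-1}\lambda_{d_{j+1}}(D_j).
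\]

\subsection{Preliminaries on the weight matrices}

The first lemma bounds the factors in terms of their product. Estimates of this type appear in \cite{BRTW,NRT}.

\begin{lemma}\label{lem:norm}
The flow exists for all times, and its weights are bounded. Moreover,
\[
\max\{\|W_1\|^2,\|W_{H+1}\|^2\}\le\rho^2:=(2y/\sigma)^{2/(H+1)}+b .
\]
These statements do not require $s_\ell>0$.
\end{lemma}

\begin{proof}
Take a unit vector $x_0$ with $|W_1x_0|=\|W_1\|$. Put $x_\ell=W_\ell x_{\ell-1}$ and $t_\ell=|x_\ell|^2/|x_{\ell-1}|^2$. We have $|x_\ell|^2=\ip{W_\ell^\top x_\ell}{x_{\ell-1}}$. If $x_\ell\neq0$, the Cauchy--Schwarz inequality therefore gives $|W_\ell^\top x_\ell|^2\ge t_\ell|x_\ell|^2$. Since $|x_{\ell+1}|^2=|W_\ell^\top x_\ell|^2+\ip{D_\ell x_\ell}{x_\ell}$, it follows that
\begin{equation}\label{eq:ratio}
t_{\ell+1}\ge t_\ell+\lambda_{\min}(D_\ell).
\end{equation}
If $\|W_1\|^2>b$, induction gives $t_\ell\ge\|W_1\|^2-b>0$ for all $\ell$. Thus $(\|W_1\|^2-b)^{H+1}\le\|W\|^2$, and \eqref{eq:apriori} yields the bound for $W_1$. The same argument for $W^\top=W_1^\top\cdots W_{H+1}^\top$ bounds $W_{H+1}$. Finally, $\|W_{\ell+1}\|^2\le\|W_\ell\|^2+\|D_\ell\|$. So all weights are bounded, and the solution is global.
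\end{proof}

The second lemma keeps the factors away from rank deficiency. The sums $\mu_\ell$ in part (a) were used in \cite{MVM} for semidefinite imbalances. Part (b) is a path length argument in the spirit of \cite{Cha}.

\begin{lemma}\label{lem:low}
\begin{enumerate}[label=\textup{(\alph*)}]
\item At all times, $\sgmin^2(W_\ell)\ge\mu_\ell$ for $2\le\ell\le H+1$.
\item If $\theta:=2\kappa\|R(0)\|_F/(\Pi\sigma)<1$, then $\prod_{\ell\ge2}\sgmin^2(W_\ell)\ge(1-\theta)\Pi^2$ at all times. This part does not use $W_1(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $d_{\ell+1}\le d_\ell$, Weyl's inequality gives
\[
\lambda_{\min}(W_{\ell+1}W_{\ell+1}^\top)=\lambda_{d_{\ell+1}}(W_\ell W_\ell^\top+D_\ell)\ge\lambda_{\min}(W_\ell W_\ell^\top)+\lambda_{d_{\ell+1}}(D_\ell).
\]
The claim follows by induction from $\lambda_{\min}(W_1W_1^\top)\ge0$.

(b) Let $e=\|R\|_F$. If $e$ vanishes at some time, the flow is stationary. So assume $e>0$. Let $p(u)$ be the length of the trajectory up to time $u$, and let $\delta_\ell=\|W_\ell(u)-W_\ell(0)\|_F$. By Cauchy--Schwarz, $\sum_{\ell\ge2}\delta_\ell/s_\ell\le\kappa p$. As long as $\kappa p<1$,
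\[
\sgmin(B)\ge\prod_{\ell\ge2}\sgmin(W_\ell)\ge\Pi\prod_{\ell\ge2}(1-\delta_\ell/s_\ell)\ge\Pi(1-\kappa p).
\]
Hence $g\ge\|B^\top G\|_F\ge\Pi(1-\kappa p)\sigma e$. From $-ee'=g^2=gp'$ we obtain $-e'\ge\Pi\sigma(1-\kappa p)p'$. Integration gives $(1-\kappa p)^2\ge1-\theta$. Thus $\kappa p$ never reaches $1$, and the bound holds at all times.
\end{proof}

\subsection{Preliminaries on semialgebraic sets}

By the Tarski--Seidenberg theorem, a set described by polynomial equations, inequalities and quantifiers over real variables is semialgebraic. We use three standard consequences of definable choice and cell decomposition \cite[Chapters 3, 6 and 7]{vdD}.
\begin{enumerate}[label=(S\arabic*)]
\item If $\mathcal A\subset\RR^p\times\RR^q$ is semialgebraic, there is a semialgebraic map, defined on the projection of $\mathcal A$ to $\RR^p$, whose graph lies in $\mathcal A$.
\item The closure of a semialgebraic set with empty interior has measure zero. A semialgebraic map on a non-empty open set is $C^1$ on some open cube.
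\item Let $h$ be a semialgebraic map from a subset of $\RR^p\times\RR$ to $\RR^q$. There is an integer $M$ with the following property. For every $\xi\in\RR^p$, the domain of $h(\xi,\cdot)$ consists of finitely many points and at most $M$ open intervals, on each of which every coordinate of $h(\xi,\cdot)$ is $C^1$ and monotone.
\end{enumerate}

\subsection{The label margin}

The following constant depends only on $\Yb$. It involves neither the singular values $\sigma_j$ nor the network. For an arbitrary $F\in\RR^{d_y\times k}$ and $R=F-\Yb$, let
\[
Q_0(F)=\|RF^\top\|_F^2+\sum_{i\ge j}\ip{f_i}{r_j}^2,\qquad
Q(F)=Q_0(F)+y^2|r_1|^2+\sum_{j=2}^k\ip{f_{j-1}}{r_j}^2 .
\]

\begin{defin}
The \emph{label margin} $\nu=\nu(\Yb)$ is the largest number in $[0,1]$ such that, for all $F$,
\begin{align}
Q(F)&\ge\nu^2y^2\|R\|_F^2\quad\text{if }\|R\|_F\le y,\label{eq:m1}\\
Q_0(F)&\ge\nu^2y^2\|R\|_F^2\quad\text{if }\|R\|_F\le\nu y.\label{eq:m2}
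\end{align}
\end{defin}

The margin is unchanged when $\Yb$ is multiplied by a non-zero scalar. We now show that it is almost always positive.

\begin{lemma}\label{lem:margin}
There is an open set $\mathcal G\subset\RR^{d_y\times k}$, with complement of measure zero, such that $\nu$ and $|\bar y_k|$ have positive lower bounds on each compact subset of $\mathcal G$. If $d_y=1$, then $\nu\ge\min_j\bar y_j^2/(4y^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the zeros of $Q$.} The condition $Q(F)=0$ means
\begin{equation}\label{eq:system}
RF^\top=0,\qquad r_1=0,\qquad \ip{f_i}{r_j}=0\quad\text{for all } i\ge j-1 .
\end{equation}
Let $\mathcal N$ be the semialgebraic set of those $\Yb$ for which \eqref{eq:system} has a solution with $R\ne0$. We claim that $\mathcal N$ has empty interior.

Suppose not. By (S1), choose such a solution $F(\Yb)$ semialgebraically. Let $J$ be the set of indices $j$ with $f_j\notin\operatorname{span}(f_{j+1},\dots,f_k)$. It takes finitely many values, each on a semialgebraic set. By (S2), there is an open cube on which $J$ is constant and $F$ is $C^1$. The columns $f_i$, $i\in J$, are linearly independent. For $j\notin J$ we have $f_j=\sum_{i\in J,\,i>j}c_{ij}f_i$, with $C^1$ coefficients.

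Let a dot denote any directional derivative at a point of the cube. Choose a matrix $A$ with $Af_i=\dot f_i$ for all $i\in J$. Then $\dot f_j=Af_j+\sum_{i\in J,\,i>j}\dot c_{ij}f_i$ for $j\notin J$. By \eqref{eq:system},
\[
\ip{R}{\dot F}=\ip{RF^\top}{A}+\sum_{j\notin J}\ \sum_{i\in J,\,i>j}\dot c_{ij}\ip{f_i}{r_j}=0 .
\]
Consequently, the function $\psi(\Yb)=\frac12\|F(\Yb)-\Yb\|_F^2$ satisfies $\nabla_{\bar y_j}\psi=-r_j$.

We know that $r_1\equiv0$ on the cube. Suppose that $r_{j-1}\equiv0$. Then $\psi$ does not depend on $\bar y_{j-1}$, and so neither does $r_j$. Moreover $f_{j-1}=\bar y_{j-1}$, and \eqref{eq:system} gives $\ip{\bar y_{j-1}}{r_j}=0$. Since $\bar y_{j-1}$ ranges over an open set, $r_j\equiv0$. By induction $R\equiv0$, which is a contradiction.

\emph{Step 2: uniform bounds.} Let the subscript $\flat$ select the last $\min\{d_y,k\}$ columns of a matrix, and let $\sharp$ select the others. Let $\mathcal G$ consist of the $\Yb$ outside the closure of $\mathcal N$ for which $\Yb_\flat$ has full rank. This set is open, and its complement has measure zero by (S2). Fix a compact subset of $\mathcal G$, and let $\zeta>0$ be the minimum of $\sgmin(\Yb_\flat)$ on it. On this subset $|\bar y_k|\ge\zeta$.

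Suppose that $\|R\|_F\le\zeta/2$. Then $\sgmin(F_\flat)\ge\zeta/2$ and $\|F\|\le2y$. If $R_\sharp$ is not empty, $F_\flat$ is square and $\|F_\flat^\top R_\sharp\|_F^2\le Q_0$. Also, $R_\flat F_\flat^\top=RF^\top-R_\sharp F_\sharp^\top$. Hence
\[
\|R_\sharp\|_F\le\frac2\zeta\sqrt{Q_0},\qquad \|R_\flat\|_F\le\frac2\zeta\big(\sqrt{Q_0}+2y\|R_\sharp\|_F\big).
\]
So $Q\ge Q_0\ge c\|R\|_F^2$ with a uniform constant $c>0$. The pairs $(\Yb,F)$ with $\zeta/2\le\|R\|_F\le y$ form a compact set, on which $Q$ is continuous and positive. These two facts give a uniform lower bound for $\nu$.

\emph{Step 3: scalar labels.} Let $d_y=1$. Normalize $y=1$, and now put $\zeta=\min_j|\bar y_j|\le 1$. If all $|r_j|\le\zeta/2$, then $Q_0\ge\sum_jf_j^2r_j^2\ge\zeta^2\|R\|_F^2/4$. Otherwise, let $j$ be the first index with $|r_j|>\zeta/2$. If $j=1$, then $Q\ge\zeta^2/4$. If $j>1$, then $Q\ge f_{j-1}^2r_j^2\ge\zeta^4/16$. Thus \eqref{eq:m1} and \eqref{eq:m2} hold with $\zeta^2/4$ in place of $\nu$.
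\end{proof}

\section{Convergence analysis of gradient flow training}\label{sec:flow}

We call the initialization \emph{admissible} if
\[
\beta_*:=\max\Big\{\prod_{\ell=2}^{H+1}(\mu_\ell)_+,\ \ \Pi^2-\frac{2\kappa\Pi y}{\sigma}\Big\}>0 .
\]
Positivity of the first entry depends neither on the data nor on the overall scale of the weights. Positivity of the second entry is a largeness condition. Examples are given in Remark \ref{rem:admissible}.

Recall that $\rho^2=(2y/\sigma)^{2/(H+1)}+b$. With the convention $\sigma_0=\infty$, put
\[
\tau=\frac{y}{\rho\sqrt{\beta_*}},\qquad
\Gamma=\max\Big\{1,\ \max_{1\le j\le k}\frac{\min\{\tau,\sigma_{j-1}\}}{\sigma_j}\Big\},\qquad
\Lambda=1+\log_+\frac{2\tau}{\sigma}.
\]
Thus $\Gamma$ is the largest multiplicative gap among the singular values below the threshold $\tau$.

\begin{thm}\label{thm:main}
There is a constant $K$, depending only on $d_y$ and $k$, with the following property. Consider a linear GNN of any depth $H$, on any graph, with an admissible initialization. Then the gradient flow converges to a global minimizer of $\LL$, and for all $T>0$,
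\begin{equation}\label{eq:main}
\frac{L(\W(T))}{L(\W(0))}\le\exp\Big(-\max\Big\{\frac{4\beta_*\sigma^2}{m}\,T,\ \ \frac{\alpha T}{5\Gamma^2},\ \ \alpha T-K\Gamma\Lambda\Big\}\Big),
\end{equation}
where
\[
\alpha=\frac{4\nu^2y^2}{m\big((2y/\sigma)^{2/(H+1)}+b\big)} .
\]
The rate $\alpha$ is positive for almost every $Y$. For every $Y$, whatever its margin,
\begin{equation}\label{eq:all}
L(\W(T))\le\frac{m}{\beta_*}\Big(\frac{K\Lambda\rho}{\sigma T}\Big)^2 .
\end{equation}
\end{thm}

The proof uses a bound on the measure of the set of nearly critical loss values. It is a variant of Yomdin's quantitative Sard theorem \cite{Yom}, and we prove it by the method of Kurdyka and D'Acunto \cite{Kur,DK}, which selects one point on each level set. For our purpose it is essential that the constant is independent of $\Sigma$ and that the size of $W$ enters only through a logarithm.

\begin{lemma}\label{lem:sard}
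There is a constant $C=C(d_y,k)$ such that the following holds for all $\Sigma$, $\Yb$ and all $c,\Omega,\eta>0$. Let $\mathcal A_\eta$ be the set of $W\in\RR^{d_y\times k}$ with
\[
\|W\|\le\Omega,\qquad \max\big\{c\|G\|_F,\ \|W^\top G\|_F,\ \|GW^\top\|_F\big\}\le\eta,\qquad\text{where } G=\nabla\EE(W).
\]
Then $\EE(\mathcal A_\eta)$ has Lebesgue measure at most $C\eta\,(1+\log_+(\Omega/c))$.
\end{lemma}

\begin{proof}
For each $v\in\EE(\mathcal A_\eta)$, choose $W=O_1\Delta O_2^\top\in\mathcal A_\eta$ with $\EE(W)=v$. Here $O_1,O_2$ are orthogonal, and $\Delta$ is rectangular diagonal with entries $\omega_i\in[0,\Omega]$. By (S1), the triple $(O_1,\Delta,O_2)$ can be chosen as a semialgebraic function of $(\Sigma,\Yb,c,\Omega,\eta,v)$. By (S3), the set $\EE(\mathcal A_\eta)$ consists of finitely many points and at most $M=M(d_y,k)$ intervals, on which all entries of the triple are $C^1$ and monotone in $v$.

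On such an interval, differentiating $\EE(W)=v$ gives
\[
1=\ip{GW^\top}{\dot O_1O_1^\top}+\ip{W^\top G}{O_2\dot O_2^\top}+\sum_i\dot\omega_i\,(O_1^\top GO_2)_{ii}.
\]
We have $|(O_1^\top GO_2)_{ii}|\le\eta/c$ and $\omega_i|(O_1^\top GO_2)_{ii}|=|(O_2^\top W^\top GO_2)_{ii}|\le\eta$. Therefore
\[
1\le\eta\Big(\|\dot O_1\|_F+\|\dot O_2\|_F+\sum_i\frac{|\dot\omega_i|}{\max\{c,\omega_i\}}\Big).
\]
By monotonicity, each entry of $O_1$ and $O_2$ has total variation at most $2$. Each term of the last sum has integral at most $\int_0^\Omega d\omega/\max\{c,\omega\}\le1+\log_+(\Omega/c)$. Integrating and summing over the intervals proves the lemma with $C=M(2d_y^2+2k^2+d_y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The argument rests on two observations.
\begin{itemize}
\item Fitting the $(j-1)$-th column of $\Yb$ forces the corresponding column of $W$ to have size of order $1/\sigma_{j-1}$. This amplifies the gradient for the next column, which is then damped only by $\sigma_j/\sigma_{j-1}$.
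\item The gradient can be as small as this only on a small set of loss values. This reduces the delay from $\Gamma^2$ to $\Gamma\Lambda$.
\end{itemize}

\emph{Step 1: convergence.} Lemma \ref{lem:low} gives $\sgmin^2(B)\ge\beta_*$ at all times. Hence
\[
-\EE'=g^2\ge\|B^\top G\|_F^2\ge\beta_*\|G\|_F^2\ge2\beta_*\sigma^2\EE .
\]
Since $u=2t/m$, this proves the first bound in \eqref{eq:main}. The weights are bounded and $G$ decays exponentially. Thus the right side of \eqref{eq:flow} is integrable, and $\W$ converges to a point where $L=0$.

\emph{Step 2: lower bounds for the gradient.} Put $\eta=\rho g$. By \eqref{eq:flow}, $W^\top G=-W_1^\top W_1'$ and $GW^\top=-W_{H+1}'W_{H+1}^\top$. Lemma \ref{lem:norm} and Step 1 give
\begin{equation}\label{eq:eta}
\eta^2\ge\|W^\top G\|_F^2+\|GW^\top\|_F^2,\qquad \eta\ge\rho\sqrt{\beta_*}\,\|G\|_F=\frac y\tau\|G\|_F .
\end{equation}
Now $GW^\top=RF^\top$ and
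\begin{equation}\label{eq:entries}
(W^\top G)_{ij}=\frac{\sigma_j}{\sigma_i}\ip{f_i}{r_j}.
\end{equation}
For $i\ge j$, the ratio $\sigma_j/\sigma_i$ is at least $1$. Therefore
\begin{equation}\label{eq:Q0}
\eta^2\ge Q_0(F).
\end{equation}

Next, let $\eta_j=\rho\sigma_j|B^\top r_j|$. The columns of $W_1'$ are $-\sigma_jB^\top r_j$, so $\sum_j\eta_j^2\le\eta^2$. From $\sgmin^2(B)\ge\beta_*$ we get $\eta_j\ge(\sigma_j/\tau)\,y|r_j|$. In particular, $\eta_1\ge y|r_1|/\Gamma$. For $j\ge2$ we have two estimates:
\[
\eta_j\ge\frac{\sigma_j}{2\tau}|\ip{f_{j-1}}{r_j}|,\qquad
\eta_j\ge\sigma_j|W^\top r_j|\ge\frac{\sigma_j}{\sigma_{j-1}}|\ip{f_{j-1}}{r_j}| .
\]
The first uses $|f_{j-1}|\le2y$. The second uses $\|W_1\|\le\rho$ and \eqref{eq:entries}. Together they give $\eta_j\ge|\ip{f_{j-1}}{r_j}|/(2\Gamma)$. Summing the squares yields $Q-Q_0\le4\Gamma^2\eta^2$. With \eqref{eq:Q0}, $\Gamma\ge1$ and \eqref{eq:m1}, we conclude that
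\begin{equation}\label{eq:PL}
5\Gamma^2\eta^2\ge Q(F)\ge\nu^2y^2\|R\|_F^2 .
\end{equation}
Since $\EE'=-\eta^2/\rho^2$ and $\alpha=4\nu^2y^2/(m\rho^2)$, this says that $d\EE/dt\le-\alpha\EE/(5\Gamma^2)$. The second bound in \eqref{eq:main} follows.

\emph{Step 3: the time spent on plateaus.} We claim that
\begin{equation}\label{eq:time}
\eta\ge\eta_0>0\ \text{ on }[0,u_1]\qquad\Longrightarrow\qquad u_1\le\frac{4C\Lambda\rho^2}{\eta_0}.
\end{equation}
Apply Lemma \ref{lem:sard} with $c=y/\tau$ and $\Omega=2y/\sigma$, so that $1+\log_+(\Omega/c)=\Lambda$. For $i\ge0$, let $I_i$ be the set of $u\le u_1$ with $2^i\eta_0\le\eta(u)<2^{i+1}\eta_0$. By \eqref{eq:apriori} and \eqref{eq:eta}, $W(u)\in\mathcal A_{2^{i+1}\eta_0}$ for $u\in I_i$. The function $u\mapsto\EE(W(u))$ is $C^1$ and strictly decreasing on $[0,u_1]$. A change of variables gives
\[
\frac{4^i\eta_0^2}{\rho^2}\operatorname{meas}(I_i)\le\int_{I_i}(-\EE')\,du\le\operatorname{meas}\EE(\mathcal A_{2^{i+1}\eta_0})\le C\Lambda\,2^{i+1}\eta_0 .
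\]
Summing the resulting bounds for $\operatorname{meas}(I_i)$ proves \eqref{eq:time}.

\emph{Step 4: the accelerated rate.} The third bound in \eqref{eq:main} is trivial if $\nu=0$. So let $\nu>0$, and let $u_1$ be the first time at which $\|R\|_F=\nu y$. By \eqref{eq:PL}, we may apply \eqref{eq:time} with $\eta_0=\nu^2y^2/(\sqrt5\,\Gamma)$. The time $T_1=mu_1/2$ therefore satisfies
\[
\alpha T_1\le8\sqrt5\,C\,\Gamma\Lambda\le K\Gamma\Lambda,\qquad K:=18C .
\]
After time $T_1$, inequalities \eqref{eq:Q0} and \eqref{eq:m2} give $d\EE/dt\le-\alpha\EE$. As the loss never increases, $L(\W(T))\le e^{-\alpha(T-T_1)}L(\W(0))$ for every $T$. This proves the third bound. The map $Y\mapsto YV$ is linear and onto, so $\alpha>0$ for almost every $Y$ by Lemma \ref{lem:margin}.

Finally, let $u_1=2T/m$ and assume $R(u_1)\neq0$. By \eqref{eq:eta}, we may apply \eqref{eq:time} with $\eta_0=\rho\sqrt{\beta_*}\,\sigma\|R(u_1)\|_F$. This gives $\|R(u_1)\|_F\le2Cm\Lambda\rho/(\sqrt{\beta_*}\,\sigma T)$, which implies \eqref{eq:all}.
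\end{proof}

\begin{rem}[Comparison with \eqref{eq:PSS}]
In the proof of \cite[Theorem 3.1]{PSS}, ``sufficiently large'' means $16y^2\le\beta\sigma^2\min_\ell s_\ell^2$. Since $\kappa\le\sqrt H/\min_\ell s_\ell$, this implies $2\kappa y/(\Pi\sigma)\le\sqrt H\,2^{-H}\le1/2$. Such an initialization is thus admissible, and
\[
4\beta_*\ge2\Pi^2=2\cdot4^{H-1}\beta .
\]
Hence the first bound in \eqref{eq:main} already implies \eqref{eq:PSS}.
\end{rem}

\begin{rem}[Admissible initializations]\label{rem:admissible}
By Weyl's inequality, $\lambda_{d_{j+1}}(D_j)\ge s_{j+1}^2-\|W_j(0)\|^2$. Hence
\[
\mu_\ell\ge s_\ell^2-\sum_{2\le j<\ell}\big(\|W_j(0)\|^2-s_j^2\big),
\]
while $\mu_\ell\le s_\ell^2$ by Lemma \ref{lem:low}(a). For $H=1$, every full rank $W_2(0)$ is admissible. We call an initialization \emph{orthogonal} if $W_\ell(0)W_\ell(0)^\top=s_\ell^2I$ for all $\ell\ge2$. Then $\mu_\ell=s_\ell^2$ and $\beta_*=\Pi^2$, however small the $s_\ell$ are. Small perturbations of these matrices remain admissible for all data. In particular, the diagonal initialization of \cite[Remark 3.3]{PSS} is admissible for every value $a>0$ of its last-layer entries, whereas that remark requires $a^2$ of order $4^H/\sigma^2$.
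\end{rem}

\begin{rem}[Dependence on $\sigma$]
Fix $H$, $m$, a matrix $\Yb\in\mathcal G$, and an initialization with all $\mu_\ell>0$. As $\sigma\to0$, the rate $\alpha$ has order $\sigma^{2/(H+1)}$, and $\Gamma\le\max\{1,\tau/\sigma\}$. So, even for the least favorable spectrum,
\[
T_\varepsilon=O\Big(\sigma^{-1-\frac1{H+1}}\log\frac1\sigma+\sigma^{-\frac2{H+1}}\log\frac1\varepsilon\Big).
\]
If $\Gamma$ stays bounded, the second bound in \eqref{eq:main} gives $T_\varepsilon=O(\sigma^{-2/(H+1)}\log(1/\varepsilon))$. A rate proportional to $\sigma^2$ gives only $O(\sigma^{-2}\log(1/\varepsilon))$ in both cases.
\end{rem}

\section{Sharpness of the convergence estimates}\label{sec:sharp}

\subsection{Lower bounds on the training time}

A large gap in the spectrum always produces a long plateau, unless the labels are nearly orthogonal to the last right singular vector of $Z$.

\begin{thm}\label{thm:lower}
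For every orthogonal initialization and all data,
\[
\sqrt{\frac{L(\W(T))}{L(\W(0))}}\ge\frac{|\bar y_k|}{y}-\frac2\Gamma\qquad\text{for } 0\le T\le\frac{m\Gamma}{16\kappa^2y^2}.
\]
Consequently, if $\nu>0$ and $0<\sqrt\varepsilon<|\bar y_k|/y-2/\Gamma$, then
\begin{equation}\label{eq:two}
\frac{\Gamma}{16\kappa^2}\ \le\ \frac{y^2}{m}\,T_\varepsilon\ \le\ \frac{\rho^2}{4\nu^2}\Big(K\Lambda\Gamma+\log\frac1\varepsilon\Big).
\end{equation}
\end{thm}

\begin{proof}
We first show that, at all times,
\begin{equation}\label{eq:B}
\|B\|\le\max\{2\Pi,\ \kappa\|W\|\}.
\end{equation}
Orthogonal changes of basis in the hidden layers commute with the flow. Choosing them successively from the last layer, we may assume $W_\ell(0)=s_\ell(I\ \ 0)$ for $\ell\ge2$. By \eqref{eq:flow} and uniqueness of solutions, only the first $d_y$ rows of $W_1$ and the upper left $d_y\times d_y$ blocks of the other weights move. These blocks follow the flow of a network of width $d_y$, with the same $W$ and the same $\|B\|$. It suffices to prove \eqref{eq:B} for that network.

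Its imbalances are $(s_{\ell+1}^2-s_\ell^2)I$, where $s_1:=0$. Let $x=\|W_1\|^2$ and $q=\prod_{\ell\ge2}(x+s_\ell^2)$. Then $\|W_\ell\|^2=x+s_\ell^2$, and so $\|B\|^2\le q\le\Pi^2e^{\kappa^2x}$. If $\kappa^2x\le1$, this gives $\|B\|\le2\Pi$. Otherwise, \eqref{eq:ratio} gives $t_\ell\ge x+s_\ell^2$ for all $\ell$. Hence $\|W\|^2\ge xq\ge\|B\|^2/\kappa^2$, and \eqref{eq:B} is proved.

We return to the original network and may assume $\Gamma>2$. Choose $j$ with $\Gamma\sigma_j=\min\{\tau,\sigma_{j-1}\}$, and put $\omega=4y/(\Gamma\sigma_j)$. Since $\rho^2\ge\|D_1\|\ge s_2^2\ge\kappa^{-2}$, we have $\omega\ge4y/\tau=4\rho\Pi\ge4\Pi/\kappa$.

In this proof, let $\sharp$ select the columns with index less than $j$, and let $\flat$ select the others. By \eqref{eq:apriori}, $\|W_\sharp\|_F\le2y/\sigma_{j-1}\le\omega/2$ at all times. Let $u_1\in(0,\infty]$ be the first time at which $\|W_\flat\|_F=\omega/2$. Up to that time $\|W\|\le\omega$, so $\|B\|\le\kappa\omega$ by \eqref{eq:B}. Moreover,
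\[
W_\flat=B(W_1)_\flat,\qquad (W_1)_\flat'=-B^\top G_\flat,\qquad \|G_\flat\|_F\le\sigma_jy .
\]
Thus $\|W_\flat(u)\|_F\le\kappa^2\omega^2\sigma_jy\,u$ for $u\le u_1$, and
\[
u_1\ge\frac1{2\kappa^2\omega\sigma_jy}=\frac{\Gamma}{8\kappa^2y^2}.
\]
For $u\le u_1$ we have $|f_k|\le\sigma_j\omega/2=2y/\Gamma$, and hence $\|R\|_F\ge|\bar y_k|-2y/\Gamma$. With $T=mu/2$, this is the first assertion. It implies the left inequality in \eqref{eq:two}. The right one follows from \eqref{eq:main}.
\end{proof}

\begin{rem}[The power $2/(H+1)$ is optimal]
Let all dimensions equal $1$, and let $W_\ell(0)=1$ for $\ell\ge2$. Then $W_\ell^2=1+W_1^2$ for $\ell\ge2$, and $R'=-\sigma^2R\sum_\ell\prod_{i\ne\ell}W_i^2$. The residual keeps its sign, so $|W_1|^{H+1}\le|W|\le y/\sigma$. It follows that, for all $T$,
\[
L(\W(T))\ge L(\W(0))\exp\Big(-\frac{4(H+1)}m\,\sigma^2\big(1+(y/\sigma)^{2/(H+1)}\big)^HT\Big).
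\]
For fixed $y$ and $H$, this rate is $O(\sigma^{2/(H+1)})$ as $\sigma\to0$.

Some condition on the labels is also needed. Take width $2$, $W_\ell(0)=I$ for $\ell\ge2$, and $\Sigma=\Yb=\operatorname{diag}(1,\sigma)$. The flow stays diagonal, and the estimate above shows that its second component converges at rate $O(\sigma^2)$.
\end{rem}

\subsection{Full rank initial weights do not suffice}

\begin{thm}\label{thm:counter}
Let the graph be a single edge with both nodes labeled, let $S$ be its adjacency matrix, and let $X=I_2$ and $H=2$. There are invertible $2\times2$ matrices $W_2(0)$, $W_3(0)$ and $Y$ such that, along the flow with $W_1(0)=0$, the loss does not converge to its global minimum.
\end{thm}

\begin{proof}
Here $Z=I_2$. Call an arbitrary triple $(W_2(0),W_3(0),Y)$ \emph{good} if $R\to0$ and if $\sgmin(W_2)$ and $\sgmin(W_3)$ are bounded away from zero for large times. Let $\chi$ be the eventual sign of $\det W_3$.

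For a good triple, the hypothesis of Lemma \ref{lem:low}(b) holds when the flow is restarted at a sufficiently late time. By continuity, it holds at that time for all nearby triples. Their weights are bounded, so the lemma and Step 1 of the proof of Theorem \ref{thm:main} show that they are good, with the same $\chi$. Thus the good triples form an open set on which $\chi$ is locally constant.

Suppose that the theorem is false. For each triple of invertible matrices, $W\to Y$ with bounded factors, so the triple is good. We can deform $W_2(0)$ and $W_3(0)$ through invertible matrices to orthogonal ones. For these, $W_3$ is never singular, by Lemma \ref{lem:low}(a). Hence $\chi=\operatorname{sign}\det W_3(0)$ for every invertible triple. A good triple with singular $W_3(0)$ would then have both values of $\chi$ in each of its neighborhoods, which is impossible. We now construct such a triple.

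Let $e_1=(1,0)^\top$, $z=(1,1)^\top$ and $0<\delta\le1$. Take
\[
W_2(0)=\operatorname{diag}(1/\delta,1),\qquad W_3(0)=(e_1\ \ e_1),\qquad Y=\delta^{-1}ze_1^\top .
\]
The second column of $W_1$ stays zero. Let $x$ be its first column, and put $P=\delta W_2$ and $r=W_3Px-z$. In the time variable $u/\delta^2$, the flow is
\[
\dot x=-P^\top W_3^\top r,\qquad \dot W_3=-r(Px)^\top,\qquad \dot P=-\delta^2W_3^\top rx^\top,\qquad P(0)=\operatorname{diag}(1,\delta).
\]
This system also makes sense for $\delta=0$. Let $v$ be its speed. Direct differentiation gives $-\frac12(|r|^2)^{\textstyle\cdot}\ge v^2$, and $v\ge\|\dot W_3\|_F=|Px||r|$. We deduce:
\begin{itemize}
\item[$(*)$] On a time interval where $|Px|\ge c>0$, the residual decays exponentially, and the length of the trajectory is at most the initial value of $|r|/c$.
\end{itemize}

Let $\delta=0$. Then $P=e_1e_1^\top$, $x=x_1e_1$ and $W_3=(w\ \ e_1)$, where $|w|^2=1+x_1^2$ and $r=x_1w-z$. Since $\dot x_1(0)=1$, we have $|r(1)|<|z|$. From time $1$ on, $|x_1||w|\ge|z|-|r(1)|$, so $|Px|=|x_1|$ is bounded away from zero. By $(*)$, the solution converges to a point with $x_1w=z$. At this point $W_3$ is invertible.

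Choose a closed ball of radius $2\epsilon$ about this limit, on which $W_3$ is invertible and $|Px|\ge c>0$. At some finite time, the solution is at distance less than $\epsilon$ from the center and $|r|<c\epsilon$. By continuous dependence, the same holds for small $\delta>0$. By $(*)$, that solution never leaves the ball, and $r\to0$. Finally, $\sgmin(W_2)\ge1$ by Lemma \ref{lem:low}(a). So the triple is good, which is the desired contradiction.
\end{proof}

\section{Training time of deep linear GNNs}\label{sec:depth}

We now fix the graph, the features and the labeled set, and let $H$ grow. Let $S$ be symmetric, with eigenvalues $\lambda_i$ ordered by decreasing modulus and orthonormal eigenvectors $\phi_i$. Put $k=d_x$ and $\Phi=(\phi_1,\dots,\phi_k)$. We assume that
\begin{equation}\label{eq:generic}
|\lambda_1|>\dots>|\lambda_k|>|\lambda_{k+1}|,\qquad|\lambda_k|<1,\qquad\operatorname{rank}X\Phi=\operatorname{rank}\Phi_{\ii*}=k .
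\end{equation}
Here $\Phi_{\ii*}$ consists of the labeled rows of $\Phi$, and $\lambda_{n+1}=0$. We use the initialization of \cite[Remark 3.3]{PSS} with a constant hidden width:
\[
W_1(0)=0,\qquad W_\ell(0)=I\quad(2\le\ell\le H),\qquad W_{H+1}(0)=a\,(I\ \ 0),
\]
where now $a>0$ is arbitrary and fixed. With $\lambda_0=1$, define
\[
\gamma=\max_{1\le j\le k}\frac{\min\{1,|\lambda_{j-1}|\}}{|\lambda_j|}>1 .
\]

\begin{thm}\label{thm:depth}
Assume \eqref{eq:generic}. For almost every $Y$, there are positive constants $c_1,c_2,\varepsilon_0,H_0$ such that, for all $H\ge H_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
c_1\frac{\gamma^H}{H}\le T_\varepsilon\le c_2\Big(H\gamma^H+\log\frac1\varepsilon\Big).
\]
In particular, $T_\varepsilon^{1/H}\to\gamma$ as $H\to\infty$.
\end{thm}

\begin{proof}
Write $\asymp$ for equality up to positive factors independent of $H$, for large $H$. We have $Z=\sum_i\lambda_i^H(X\phi_i)(\phi_i)_\ii^\top$. By the Cauchy--Binet formula, its $j$-th exterior power is
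\[
\textstyle\bigwedge^jZ=\sum_{|J|=j}\big(\prod_{i\in J}\lambda_i\big)^H\big(\bigwedge_{i\in J}X\phi_i\big)\big(\bigwedge_{i\in J}(\phi_i)_\ii\big)^\top .
\]
Let $j\le k$, and divide by $(\lambda_1\cdots\lambda_j)^H$. By \eqref{eq:generic}, the quotient converges to the non-zero rank one matrix indexed by $J=\{1,\dots,j\}$. The norm of $\bigwedge^jZ$ is $\sigma_1\cdots\sigma_j$. Hence $Z$ has rank $k$ for large $H$, and $\sigma_j\asymp|\lambda_j|^H$.

The exterior product of the first $j$ columns of $V$ is a top right singular vector of $\bigwedge^jZ$. So the span of these columns converges, for each $j\le k$. With a suitable choice of signs, $V$ therefore converges to a matrix $V_\infty$ with orthonormal columns.

For almost every $Y$ we have $YV_\infty\in\mathcal G$. Then $\Yb=YV$ stays in a compact subset of $\mathcal G$ for large $H$. By Lemma \ref{lem:margin}, $\nu\asymp|\bar y_k|\asymp y\asymp1$. For $H\ge2$, the initialization has $\beta_*=a^2$, $\kappa^2=H-1+a^{-2}$ and $1\le b\le2+a^2$. Since $\sigma^{1/(H+1)}\to|\lambda_k|$, we obtain
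\[
\rho\asymp\tau\asymp1,\qquad \Lambda\asymp H,\qquad \Gamma\asymp\gamma^H .
\]
Inserting these estimates in \eqref{eq:two} proves the theorem.
\end{proof}

\begin{rem}
A rate proportional to $\sigma^2$ gives a training time of order $|\lambda_{d_x}|^{-2H}\log(1/\varepsilon)$. Accordingly, \cite[Section 6.1.1]{PSS} singles out $\lambda_{d_x}$ as the eigenvalue that controls the effect of depth. At a fixed initialization, Theorem \ref{thm:depth} shows that the correct base is $\gamma$, which is at most $|\lambda_{d_x}|^{-1}$ and can be much smaller. For example, let $d_x=6$ and let the leading eigenvalues be $1,0.9,\dots,0.5$. Then the base drops from $4$ to $1.2$. In addition, the coefficient of $\log(1/\varepsilon)$ does not grow with the depth.
\end{rem}

\section{Conclusion}

In gradient flow training of a linear GNN, the weights that grow to fit one singular direction of the aggregated features speed up the learning of the next. For almost all labels, the smallest singular value then affects the final rate only through its power $2/(H+1)$, and the preceding plateaus are controlled by the largest gap in the spectrum. This identifies the exact exponential dependence of the training time on the depth.

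Some questions remain open. The constant $K$ is not explicit, and we have an explicit lower bound for $\nu$ only for scalar labels. The two bounds on the delay in Theorem \ref{thm:depth} differ by a factor of order $H^2$. Finally, our results concern continuous time. Growing weights also increase the curvature of the loss, so we make no corresponding claim about the number of steps of gradient descent.

\end{document}
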